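# Subgroup Optimality and the Doubly Logarithmic Price of a Shared Node Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Node classifiers are often less accurate on some subgroups of test nodes than on others. Part of this disparity reflects how little the training labels say about a subgroup. Another part could come from serving overlapping subgroups with the same predictions. We measure the second part in the model of Ma, Deng and Mei, where label probabilities are Lipschitz in the aggregated node features. For a fixed number of classes, and for every graph, training set and family of $M$ subgroups, we prove that one learner is within a factor $O(\log\log M\cdot\log\log\log M)$ of each subgroup's own minimax excess risk. The constant does not depend on the feature dimension, the Lipschitz constant or the number of nodes. We also construct instances on which every learner loses a factor $\Omega(\log\log M)$. Subgroups therefore do conflict, but far less than the familiar $\sqrt{\log M}$ of multi-group learning suggests.

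## 1 Introduction

Graph neural networks (GNNs) are commonly trained on a fixed set of labeled nodes and then audited on subgroups of the remaining nodes. Ma, Deng and Mei [1] gave a theory for this setting. Assuming that label probabilities vary smoothly with the aggregated features, they bounded the error on a subgroup through its distance to the training set. They also observed that distant subgroups receive lower accuracy.

Such a bound treats one subgroup at a time. However, a node may belong to many subgroups, and it receives only one prediction. A specialist for one subgroup may pool certain training labels to classify that node, while a specialist for another pools different ones. This raises a question: *how much must a subgroup lose because it shares a classifier with the others?*

We call the smallest possible loss factor the *price of sharing*. It equals $1$ for disjoint subgroups. For $M$ overlapping subgroups, a union bound suggests $\sqrt{\log M}$, while the success of local averaging in low dimension suggests a constant. We show that the smoothness assumption of [1] leads to neither answer. For a fixed number of classes, the worst-case price is $(\log\log M)^{1+o(1)}$.

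Our contributions are the following.

1. We prove that the price is $O(L\log L)$ with $L=O(\log K+\log\log M)$, where $K$ is the number of classes. This holds for every metric on the nodes, including aggregated-feature and geodesic distances (Theorem 1).
2. We prove that the price can be $\Omega(\log\log M)$ with two classes and Euclidean features, even when every subgroup has distance zero to the training set (Theorem 2).
3. We derive consequences for intersectional subgroups and for the interpretation of accuracy disparity.

The two bounds differ by a factor $\log\log\log M$, which we have not been able to remove.

## 2 Related Work

### 2.1 Subgroup Generalization on Graphs

The analysis of [1] has been extended to differences in homophily [2] and to general structural distances [3]. These works relate a model's performance on a subgroup to the position of that subgroup. They do not compare the model with the best learner for the subgroup. From [1] we keep the problem formulation and the smoothness assumption. We do not need its other three assumptions.

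### 2.2 Multi-Group Learning and Simultaneous Optimality

Multi-group learning [4, 5] seeks one predictor that competes with a benchmark class on every group. Its excess risk bounds grow like $\sqrt{\log M}$, and Sun et al. [6] show that this dependence cannot be improved in general. Their lower bounds use groups defined by coordinates and a hidden informative coordinate, as does ours. In our setting the specialists must also succeed against *all* Lipschitz label distributions.

The closest question to ours is that of Bergam, Deng and Hsu [7]. They study the same ratio for noiseless leave-one-out prediction with general concept classes, and find that its worst case is $\Theta(\min\{M,\sqrt n\})$ on $n$ points. Definition 1 is the analogue of their definition for noisy labels and a fixed training set. For realizable IID problems, the price is at most polylogarithmic in the sample size [7, 8]. Our bound does not involve the sample size.

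In nonparametric statistics, conflicts between losses are known for plug-in estimation [9] and for global versus pointwise risk over Besov classes [10]. Work on covariate shift gives minimax rates over classes of source and target distributions [11, 12]. We instead compete with the exact minimax risk of each subgroup, with dimension-free constants. We know of no earlier doubly logarithmic upper or lower bound for this problem.

### 2.3 Random Partitions

Our proofs use several existing ideas. Lemma 3 is the partition of Calinescu, Karloff and Rabani [13], with the analysis of Mendel and Naor [14], applied to sets in place of points. Lemma 4 adapts Seymour's region growing [15], in a form close to the lopsided expander decompositions of [16]. Revealing a random subset of labels follows Montanari's pinning argument [17]. The testing arguments are standard [18].

## 3 Preliminaries

### 3.1 The Problem Formulation and Notations

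**Node classification.** Let $G$ be a graph on a finite node set $V$, with features $X$ and aggregated features $Z=g(X,G)$. All of these are fixed and known. The labels $y_i\in\{1,\dots,K\}$, $K\ge2$, are independent, and $\Pr(y_i=k)=\eta_k(i)$. Put $d(i,j)=c\|Z_i-Z_j\|_2$ for a given $c>0$.

**Assumption 1 (Smoothness [1]).** The label distribution $\eta$ belongs to the class $\mathcal F$ of maps from $V$ to probability vectors that satisfy
$$\|\eta(i)-\eta(j)\|_\infty\le d(i,j)\qquad\text{for all } i,j\in V.$$

Our upper bound uses only that $d$ is a pseudometric.

**Subgroup risk.** Fix a nonempty training set $V_0$ and nonempty subgroups $V_1,\dots,V_M\subseteq V\setminus V_0$, with $M\ge3$. Let $N_m=|V_m|$, and let $Q_m$ be the uniform distribution on $V_m$. A *learner* $h$ maps the training labels to possibly randomized predictions $(\hat y_j)_{j\in V}$. Its excess risk on $V_m$ is
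$$\mathcal E_m(h,\eta)=\frac1{N_m}\sum_{j\in V_m}\mathbb E\Big[\max_k\eta_k(j)-\eta_{\hat y_j}(j)\Big].$$
Set $\mathcal R_m(h)=\sup_{\eta\in\mathcal F}\mathcal E_m(h,\eta)$ and $\mathcal R_m^*=\min_h\mathcal R_m(h)$. A minimizer is a *specialist* for $V_m$. It may use all the training labels. Since finitely many noisy labels cannot identify the best class with certainty, $\mathcal R_m^*>0$.

**Definition 1 (Price of Sharing).**
$$\mathrm{Price}=\min_h\max_{1\le m\le M}\frac{\mathcal R_m(h)}{\mathcal R_m^*}.$$

### 3.2 Packings and Scales

We write $\lesssim$ for inequality up to a universal constant. For $A\subseteq V$, let $\mu(A)=|A\cap V_0|$ and $B(A,r)=\{z:d(z,A)\le r\}$, with $B(x,r)=B(\{x\},r)$. Sums over $r$ run over the *scales* $1,\frac12,\frac14,\dots$.

A *packing* is a family of disjoint subsets of $V$, called *cells*. A node $x$ is *$r$-padded* in a cell $C$ if $B(x,r)\subseteq C$. Throughout,
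$$\kappa=(25\ln M)^2,\qquad L=\ln(4K\kappa),$$
and $\Lambda$ is the smallest power of two that is at least $144L\ln(2L)$.

## 4 The Price of Sharing and Its Implications for Fairness

We first identify nodes on which even a specialist must err. We then charge the cost of sharing to such nodes, and finally show that some cost is unavoidable. All proofs are in Appendix A.

### 4.1 A General Lower Bound on Subgroup Risk

Detecting a bias of size $r$ takes about $r^{-2}$ labels. This motivates the next definition.

**Definition 2 (Thin Sets).** For $a\ge1$, a set is *$(r,a)$-thin* if there is a packing in which each of its nodes is $r$-padded in a cell $C$ with $\mu(C)\le ar^{-2}$. For any packing $\mathcal C$, let
$$H_r(\mathcal C,x)=\min\{1,\ r^{-2}/\mu(C)\}$$
if $x$ is $r$-padded in a cell $C\in\mathcal C$, and let $H_r(\mathcal C,x)=0$ otherwise. The minimum is $1$ when $\mu(C)=0$.

**Lemma 1 (Thin Sets Are Hard).** For every subgroup $V_m$:

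(a) If $A_r$ is $(r,a)$-thin for every scale $r$, then $\sum_r r\,Q_m(A_r)\lesssim\sqrt a\,\mathcal R_m^*$.

(b) For any packings $\mathcal C_r$, we have $\sum_r r\,\mathbb E_{x\sim Q_m}H_r(\mathcal C_r,x)\lesssim\mathcal R_m^*$.

The lemma controls all scales together. This is what keeps $N_0$ out of the final bound.

### 4.2 An Upper Bound for Every Graph

By the minimax theorem, it suffices to study a Bayesian problem in which the label distribution and the audited subgroup may be correlated.

**The Bayesian experiment.** Draw $(t,\eta)$ from a finitely supported prior on $\{1,\dots,M\}\times\mathcal F$. Given this pair, independently draw a test node $x\sim Q_t$ and the training labels. Independently of these, draw $q$ uniformly from $[\frac1{200},\frac1{100}]$, and include each training node in a set $S$ independently with probability $q$. Define
$$\mathcal D=(q,S,(y_i)_{i\in S}),\qquad \hat\eta^m=\mathbb E[\eta\mid\mathcal D,\,t=m].$$
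Since $\mathcal F$ is convex, $\hat\eta^m\in\mathcal F$. Finally, use fresh randomness to draw $t'$ from the conditional law of $t$ given $(x,\mathcal D)$. Conditional quantities are chosen arbitrarily on null events.

**Lemma 2 (Value of Knowing the Subgroup).** For every such prior,
$$\mathbb E\,\|\hat\eta^t(x)-\hat\eta^{t'}(x)\|_\infty\lesssim\Lambda\,\mathbb E\,\mathcal R_t^*.$$

Intuitively, $t$ carries at most $\ln M$ nats. Hence the region where it moves the posterior mean by $r$ contains at most about $\kappa r^{-2}$ training nodes. A region with $r^{-2}$ training nodes is already hard for a specialist. These counts are only $O(\log\log M)$ doublings apart, and random partitions pay roughly for the number of doublings.

A learner can therefore guess the subgroup at each node and act on its guess. This gives our main result.

**Theorem 1 (One Learner for All Subgroups).** Under Assumption 1, there is a learner $h$ such that
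$$\mathcal R_m(h)\lesssim (L\ln L)\,\mathcal R_m^*\qquad\text{for all } m=1,\dots,M.$$
In particular, for fixed $K$, $\mathrm{Price}=O(\log\log M\cdot\log\log\log M)$.

### 4.3 An Unavoidable Conflict Between Subgroups

**Theorem 2 (Lower Bound on the Price).** Let $K=2$. For every sufficiently large $M$, and every $N_0$ sufficiently large in terms of $M$, there are $2N_0$ nodes with aggregated features in $\mathbb R^{M-1}$, a training set of size $N_0$, and $M$ subgroups such that
$$\mathrm{Price}\ge\tfrac1{200}\ln\ln M.$$
Moreover, every test node has the same aggregated features as some training node.

The features have independent exponential coordinates. One subgroup contains all test nodes, and each of the others contains the nodes with an unusually large value in one coordinate. Every Lipschitz function is concentrated on each subgroup, so majority votes are good specialists. However, the votes can disagree where subgroups overlap, and the labels do not reveal which vote to trust.

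The instance can be placed on any graph with $2N_0$ nodes when aggregation is multiplication by an invertible matrix, as in personalized PageRank propagation [19].

### 4.4 Implications for Fairness

**Sharing explains little of the disparity.** No learner has worst-case excess risk below $\mathcal R_m^*$ on $V_m$, and one learner achieves $O(\Lambda)\mathcal R_m^*$ on all subgroups. Up to this factor, the guarantee available to a subgroup depends only on its own position relative to the training set.

**Intersectional subgroups are cheap.** Fix $K$, and suppose that nodes carry $s\ge3$ binary attributes. Serving all of the at most $3^s$ conjunctions costs a factor $O(\log s\log\log s)$. Serving all of the at most $2^{2^s}$ Boolean combinations costs $O(s\log s)$.

**Distance matters, but is not the only source of error.** The set $\{x:d(x,V_0)>r\}$ is $(r,1)$-thin, with the single cell $V\setminus V_0$. Lemma 1 thus recovers the elementary bound $\mathcal R_m^*\gtrsim\mathbb E_{x\sim Q_m}\min\{1,d(x,V_0)\}$. The conflict in Theorem 2 is a separate effect, since all these distances vanish there.

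## 5 Conclusion

Under Lipschitz label probabilities and a fixed number of classes, the worst-case price of serving $M$ subgroups with one node classifier is $(\log\log M)^{1+o(1)}$. It remains open whether the exact order is $\log\log M$, and whether an efficient learner attains our bound. Appendix B discusses these limitations.

## A Proofs

### A.1 Proof of Lemma 1

(a) An $(r,a)$-thin set is $(2^{-j}r,1)$-thin when $4^j\ge a$. By shifting the scales, we may therefore assume $a=1$. By monotone convergence, we may also assume that only finitely many $A_r$ are nonempty.

**Building disjoint bumps.** Draw independent uniform variables $\tau_r\in[0,1]$. For each scale $r$, and each cell $C$ of the witnessing packing that meets $A_r$, define
$$\psi_{r,C}=\big(\tau_r r-d(\cdot,A_r\cap C)\big)_+.$$
This function is $1$-Lipschitz, vanishes outside $C$, and satisfies $\sum_{i\in V_0}\psi_{r,C}(i)^2\le1$. Enumerate these functions as $\psi_j$, and set
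$$\phi_j=\Big(\psi_j-\max_{j'\ne j}\psi_{j'}\Big)_+,\qquad\Phi=\sum_j\phi_j,$$
where an empty maximum is zero. The $\phi_j$ are $2$-Lipschitz and have disjoint supports. The value $\Phi(x)$ is the gap between the two largest values $\psi_j(x)$.

Fix $x\in\bigcup_sA_s$, and let $r$ be the largest scale with $x\in A_r$. Each scale $s$ contributes at most one nonzero value at $x$. These values are independent, are at most $s$, and have density at most $1/s$ on $(0,\infty)$.

The value from scale $r$ is at least $r/2$ with probability $1/2$. If this happens and $\Phi(x)<r/64$, then two scales $s>s'\ge r/4$ contribute positive values within $r/64$ of each other. The probability of such a pair is at most
$$\sum_{s'\ge r/4}\ \sum_{s>s'}\frac r{32s}\le\frac14.$$
Hence $\mathbb E\Phi(x)\ge r/256\ge\frac1{512}\sum_ss\mathbf 1[x\in A_s]$. Fix values of the $\tau_r$ for which $\mathbb E_{Q_m}\Phi\ge\frac1{512}\sum_rrQ_m(A_r)$.

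**Testing the signs.** For independent uniform signs $\sigma_j$, let $\eta_1=\frac12+\frac18\sum_j\sigma_j\phi_j$ and $\eta_2=1-\eta_1$. By disjointness, the signed sum is $4$-Lipschitz and bounded by $1$. Thus $\eta\in\mathcal F$ and $\eta_1\in[\frac38,\frac58]$.

The laws of the training labels before and after flipping $\sigma_j$ have KL divergence at most $\frac{64}{15}\sum_{i\in V_0}(\phi_j(i)/4)^2\le\frac4{15}$. By Pinsker's inequality, their total variation distance is below $1/2$. So wherever $\phi_j(x)>0$, any learner misses the best class with probability at least $1/4$, at a cost of at least $\phi_j(x)/4$. This gives $\mathcal R_m^*\ge\mathbb E_{Q_m}\Phi/16$.

(b) Let $A_{r,j}$ consist of the nodes that are $r$-padded in a cell of $\mathcal C_r$ with $\mu(C)\le4^jr^{-2}$. Then $H_r(\mathcal C_r,\cdot)\le\sum_{j\ge0}4^{1-j}\mathbf 1_{A_{r,j}}$. Apply (a) with $a=4^j$ and sum over $j$. ∎

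### A.2 Three Geometric Lemmas

**Lemma 3 (Packing from a Random Set).** Let $\nu$ be a distribution on subsets of $V$, and put $p_s(x)=\Pr_{A\sim\nu}(d(x,A)\le s)$. For $0<\delta\le r$, there is a random packing with two properties:

- Each cell lies in $B(A,4r)$ for some $A$ in the support of $\nu$.
- Each $x$ with $p_{2r}(x)>0$ is $\delta$-padded with probability at least $(p_{2r}(x)/p_{5r}(x))^{2\delta/r}$.

*Proof.* Independently draw $u$ uniformly from $[3r,4r]$ and $A_1,A_2,\ldots$ from $\nu$. The cells are $B(A_j,u)\setminus\bigcup_{i<j}B(A_i,u)$. Consider the first $j$ with $d(x,A_j)\le u+\delta$. If also $d(x,A_j)\le u-\delta$, then $x$ is padded. Given $u$, this has probability $p_{u-\delta}(x)/p_{u+\delta}(x)$. Moreover,
$$\mathbb E\ln\frac{p_{u+\delta}(x)}{p_{u-\delta}(x)}=\frac1r\Big(\int_{4r-\delta}^{4r+\delta}-\int_{3r-\delta}^{3r+\delta}\Big)\ln p_s(x)\,ds\le\frac{2\delta}r\ln\frac{p_{5r}(x)}{p_{2r}(x)}.$$
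Jensen's inequality finishes the proof. ∎

For a function $f$ on $V$, let $f(C)$ be its average over $C\cap V_0$, or zero if this set is empty. Call $C$ *$r$-rigid* if
$$\mu\{z\in C:\|\eta(z)-\eta(C)\|_\infty>4r\}\le r^{-2}\qquad\text{for every }\eta\in\mathcal F.$$
Every set with $\mu(C)\le r^{-2}$ is $r$-rigid.

**Lemma 4 (Partition into Rigid Cells).** Suppose $\mu(P)\le\kappa r^{-2}$, and let $\delta=r/\Lambda$. There is a random partition of $P$ into $r$-rigid cells such that, for each $x\in P$, the set $B(x,\delta)\cap P$ lies in one cell with probability at least $1/2$.

*Proof.* We may assume $\mu(P)>r^{-2}$. Say that $x\in P$ is *cut* if $B(x,\delta)\cap P$ meets two cells. By the finite minimax theorem, it suffices to find, for each distribution $\zeta$ on $P$, a partition into rigid cells with $\zeta(\text{cut nodes})\le1/2$.

Let $w$ be the average of $\zeta$ and the uniform distribution on $P\cap V_0$. Put $\theta=1/(2K\kappa)$ and $\beta=1/(4L)$, so that $L=\ln(2/\theta)$. Among all partitions of $P$, choose one minimizing
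$$w(\text{cut nodes})+\beta\sum_Cw(C)\ln(w(C)+\theta).$$
Comparison with the one-cell partition gives $w(\text{cut nodes})\le\beta\ln(2/\theta)=1/4$. Hence $\zeta(\text{cut nodes})\le1/2$.

It remains to prove that a cell $C$ with $\mu(C)>r^{-2}$ is rigid. Its mass $\omega=w(C)$ is at least $1/(2\kappa)\ge\theta$. Let $f$ be $1$-Lipschitz with $w$-median zero on $C$. For $j\ge0$, put
$$T_j=w\{z\in C:f(z)>2j\delta\}\le\omega/2,\qquad\lambda_j=\ln\frac{\omega+\theta}{T_j+\theta}\in[\tfrac14,L].$$
Split $C$ according to whether $f>(2j+1)\delta$. Each newly cut node lies in $C$ and has $2j\delta<f\le(2j+2)\delta$. So the first term of the objective grows by at most $T_j-T_{j+1}$. The second falls by at least $\beta T_{j+1}\lambda_j$. By minimality,
$$T_j\ge(1+\beta\lambda_j)T_{j+1}\ge e^{\beta\lambda_j/2}T_{j+1}.\tag{1}$$

While $T_j\ge\theta$, we have $\lambda_j\ge\ln\frac{\omega+T_j}{2T_j}\ge\frac12\ln(\omega/T_j)$. Then (1) multiplies $\ln(\omega/T_j)$ by at least $1+\beta/4\ge e^{\beta/8}$ at each step. This logarithm is initially at least $\ln2$, and it is below $L$ while $T_j\ge\theta$. Therefore $T_J<\theta$ for $J=\lceil32L\ln(2L)\rceil$.

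After that, (1) gives $T_{J+i}\le\theta e^{-i\beta/8}$. Since $2J\delta\le r$,
$$\int_C(f-r)_+\,dw\le2\delta\sum_{j\ge J}T_j\le2\delta\theta(1+32L)\le r\theta/2.$$
The same holds for $-f$. Every training node of $P$ has $w$-mass at least $r^2/(2\kappa)$, so
$$\sum_{i\in C\cap V_0}(|f(i)|-r)_+\le\frac1{Kr}.$$
Thus $|f(C)|\le2r$, and at most $1/(Kr^2)$ training nodes of $C$ have $|f|>2r$. All other training nodes of $C$ have $|f-f(C)|\le4r$. Apply this to each of the $K$ coordinates of $\eta$, after subtracting its median. ∎

The last lemma lets us count all training nodes near a set by counting only the unrevealed ones.

**Lemma 5 (Unrevealed Nodes Are Representative).** Let $S$ contain each training node independently with probability $q\le1/100$. There are sets $W_r\subseteq V$, determined by $S$, such that:

(a) If $A\cap W_r=\emptyset$, then $\mu(B(A,6r))\le4\mu(B(A,294r)\setminus S)$.

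(b) For every $m$, $\sum_rr\,\mathbb E\,Q_m(W_r)\lesssim\mathcal R_m^*$.

*Proof.* Fix $r$. Put $u=48r$ and $k(z)=\mu(B(z,u))$. Scan the nodes in decreasing order of $k$, and keep $z$ as a *center* if $B(z,u)$ misses the balls of all earlier centers. Every node $x$ then has a center $z$ with $d(x,z)\le2u$ and $k(z)\ge k(x)$.

Each training node chooses a center of largest $k$ among those within distance $3u$. Let $G_z$ consist of $B(z,u)\cap V_0$ and the training nodes that choose $z$. These groups have diameter at most $6u$, and each node belongs to at most two of them. Call a training node *exposed* if more than half of its chosen group lies in $S$. Let $W_r$ be the set of nodes within $6r$ of an exposed node.

(a) No training node of $B(A,6r)$ is exposed. The groups they choose cover them and lie in $B(A,294r)$. At least half of each such group is outside $S$, and each node is counted at most twice. This gives the factor $4$.

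(b) If $B(x,6r)$ contains no training node, then $x\notin W_r$. Otherwise let $k=k(x)\ge1$. Each training node of $B(x,6r)$ is within $3u$ of a center $z$ with $k(z)\ge k$, so its chosen group has size at least $k$. It is therefore exposed with probability at most $(2\sqrt q)^k\le5^{-k}$. Hence $\Pr(x\in W_r)\le k5^{-k}\le k^{-2}$.

Now apply Lemma 3 with $6r$ in place of $r$, with $\delta=r$, and with $\nu$ uniform on the singletons of $V_0$. In the resulting packing $\mathcal C_r$, the node $x$ is $r$-padded with probability at least $1/k$. Its cell lies in $B(x,48r)$, so it has at most $k$ training nodes. Thus $\mathbb EH_r(\mathcal C_r,x)\ge k^{-2}\ge\Pr(x\in W_r)$. Lemma 1(b) concludes. ∎

### A.3 Proof of Lemma 2

Write $\rho=\mathbb E\mathcal R_t^*$. Given $(t,\mathcal D)$, the node $x$ has law $Q_t$. We may therefore apply Lemma 1 conditionally to sets that depend on $(t,\mathcal D)$ and on independent randomness.

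**Step 1: the subgroup has a small effect on unrevealed nodes.** Let $\pi_m$ be the law of $\eta$ given $t=m$, and let $\bar\pi=\frac1M\sum_m\pi_m$. Let $\bar\eta\in\mathcal F$ be the posterior mean computed from $\mathcal D$ under $\bar\pi$. Define
$$b(z)=\tfrac12\|\hat\eta^t(z)-\bar\eta(z)\|_\infty,\qquad I=\sum_{i\in V_0\setminus S}b(i)^2.$$
The function $b$ is $1$-Lipschitz.

Fix $m$. Let $\Psi(S)$ be the KL divergence of the law of $(y_i)_{i\in S}$ under $\pi_m$ from its law under $\bar\pi$. Since $\pi_m\le M\bar\pi$, we have $0\le\Psi\le\ln M$. For $i\notin S$, the two predictive laws of $y_i$ are $\hat\eta^m(i)$ and $\bar\eta(i)$. The chain rule and Pinsker's inequality give
$$\Psi(S\cup\{i\})-\Psi(S)\ge8\,\mathbb E[b(i)^2\mid S,t=m].$$
Writing $\mathbb E_q$ for expectation over $S$ at a fixed $q$, we obtain
$$\frac d{dq}\mathbb E_q\Psi(S)=\frac1{1-q}\,\mathbb E_q\sum_{i\in V_0\setminus S}\big(\Psi(S\cup\{i\})-\Psi(S)\big)\ge8\,\mathbb E[I\mid q,t=m].$$
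Integrating over $[\frac1{200},\frac1{100}]$ yields
$$\mathbb E[I\mid t]\le25\ln M=\sqrt\kappa.\tag{2}$$

**Step 2: the affected regions contain few training nodes.** Let $\tilde A_r=\{z:b(z)>300r\}\setminus W_r$. On $B(\tilde A_r,294r)$ we have $b>6r$. Hence Lemma 5(a) gives
$$\mu(B(\tilde A_r,6r))\le Ir^{-2}.\tag{3}$$
In particular, $\tilde A_r$ is $(r,\max\{I,1\})$-thin, with a single cell. Put $A_r=\tilde A_r$ if $I\le\kappa$, and $A_r=\emptyset$ otherwise. When $I>\kappa$, we have $\sqrt I\le I/\sqrt\kappa$. So Lemma 1(a) and (2) give
$$\sum_rr\Pr(x\in\tilde A_r\setminus A_r)\lesssim\rho,\qquad\sum_rr\Pr(x\in A_r)\lesssim\sqrt\kappa\,\rho.\tag{4}$$

**Step 3: outside a fixed set, the effect is charged to the specialist.** Let $\nu_r$ be the law of the set $A_r$ conditional on $x\in A_r$. Define $p_s$ from $\nu_r$ as in Lemma 3, and let
$$U_r=\{z:p_{5r}(z)<\kappa^2p_{2r}(z)\}.$$
This set is deterministic. If $\Pr(x\in A_r)=0$, take $U_r=\emptyset$; the bound on $\Pr(x\in A_r\setminus U_r)$ below is then trivial.

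If a training node $i$ is within $r$ of some $z\notin U_r$, then
$$p_r(i)\le p_{2r}(z)\le\kappa^{-2}p_{5r}(z)\le\kappa^{-2}p_{6r}(i).$$
Summing over these $i$ and using (3),
$$\mathbb E_{A\sim\nu_r}\,\mu(B(A\setminus U_r,r))\le\kappa^{-2}\,\mathbb E_{A\sim\nu_r}\,\mu(B(A,6r))\le\kappa^{-1}r^{-2}.$$
By Markov's inequality, $A\setminus U_r$ is $(r,1)$-thin except with $\nu_r$-probability at most $1/\kappa$. Let $A_r'=A_r\setminus U_r$ when this set is $(r,1)$-thin, and let $A_r'=\emptyset$ otherwise. By the definition of $\nu_r$,
$$\Pr(x\in A_r\setminus U_r)\le\Pr(x\in A_r')+\kappa^{-1}\Pr(x\in A_r).$$
Combining this with Lemma 1(a), Lemma 5(b) and (4),
$$\sum_rr\Pr\big(b(x)>300r,\ x\notin U_r\big)\lesssim\rho.\tag{5}$$

**Step 4: inside the fixed set, one vote serves every subgroup.** Put $\delta=r/\Lambda$, which is again a scale. If $U_r$ is nonempty, apply Lemma 3 to $\nu_r$. By (3), each cell has at most $\kappa r^{-2}$ training nodes. Each $z\in U_r$ is $\delta$-padded with probability at least $\kappa^{-4/\Lambda}\ge1/2$.

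Refine each cell using Lemma 4. This gives a random packing $\mathcal C_r$ of $r$-rigid cells, in which each $z\in U_r$ is $\delta$-padded with probability at least $1/4$. If $U_r$ is empty, let $\mathcal C_r$ be empty. We draw these packings independently of the Bayesian experiment.

For a set $C$, define the vote
$$v_C=\frac1{q\,\mu(C)}\sum_{i\in C\cap S}e_{y_i},$$
where $e_k$ is the $k$-th unit vector, and put $v_C=0$ if $\mu(C)=0$. For fixed $C$ and given $(t,\eta,q)$, the vote has mean $\eta(C)$ and total variance at most $200/\mu(C)$. Also, $\hat\eta^t(C)-v_C=\mathbb E[\eta(C)-v_C\mid t,\mathcal D]$. Jensen's inequality gives
$$\mathbb E\big[\|\hat\eta^t(C)-v_C\|_2^2\mid t\big]\le200/\mu(C).\tag{6}$$

Let $E_r$ be the event that $x$ is $\delta$-padded in $\mathcal C_r$, and now let $C$ denote its cell. On $E_r$, the inequality $\|\hat\eta^t(x)-v_C\|_\infty>6r$ implies one of two events.

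- **The node is atypical:** $\|\hat\eta^t(x)-\hat\eta^t(C)\|_\infty>5r$. Then $x$ is $\delta$-padded in $\{z\in C:\|\hat\eta^t(z)-\hat\eta^t(C)\|_\infty>4r\}$. These sets are disjoint as $C$ varies, and by rigidity each has at most $r^{-2}\le\delta^{-2}$ training nodes. So $x$ lies in a $(\delta,1)$-thin set determined by $(t,\mathcal D,\mathcal C_r)$.
- **The vote is inaccurate:** $\|\hat\eta^t(C)-v_C\|_\infty>r$. Given $t$, the pair $(x,\mathcal C_r)$ is independent of $\mathcal D$. By (6), the probability of this event given $(t,x,\mathcal C_r)$ is at most $\min\{1,200r^{-2}/\mu(C)\}\le H_\delta(\mathcal C_r,x)$.

Apply the two parts of Lemma 1 at the scales $\delta=r/\Lambda$. This gives
$$\sum_rr\Pr\big(E_r,\ \|\hat\eta^t(x)-v_C\|_\infty>6r\big)\lesssim\Lambda\rho.\tag{7}$$

**Step 5: comparing $t$ and $t'$.** Let $\Delta=\|\hat\eta^t(x)-\hat\eta^{t'}(x)\|_\infty\le1$. The tuples $(t,x,\mathcal D,\mathcal C_r)$ and $(t',x,\mathcal D,\mathcal C_r)$ have the same law. The triangle inequality through $\bar\eta(x)$ gives
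$$\Pr(\Delta>1200r,\ x\notin U_r)\le2\Pr(b(x)>300r,\ x\notin U_r).$$
The independence of $\mathcal C_r$ and the triangle inequality through $v_C$ give
$$\Pr(\Delta>1200r,\ x\in U_r)\le4\Pr(\Delta>1200r,\ E_r)\le8\Pr\big(E_r,\ \|\hat\eta^t(x)-v_C\|_\infty>6r\big).$$
Finally, $\Delta\le2400\sum_rr\mathbf 1[\Delta>1200r]$. The lemma follows from (5) and (7). ∎

### A.4 Proof of Theorem 1

Fix a finitely supported prior, and consider the following learner $h$. It draws $q$ and $S$ to form $\mathcal D$. At each node $z$, it draws $t'$ from the law of $t$ given $x=z$ and $\mathcal D$. It then predicts a largest coordinate of $\hat\eta^{t'}(z)$.

Given $(t,t',x,\mathcal D)$, the mean of $\eta$ is $\hat\eta^t$. Therefore
$$\mathbb E\,\mathcal E_t(h,\eta)\le\mathbb E\Big[\max_k\eta_k(x)-\max_k\hat\eta^t_k(x)\Big]+2\,\mathbb E\|\hat\eta^t(x)-\hat\eta^{t'}(x)\|_\infty.$$

The first term is the smallest excess risk of a rule that sees $(t,x,\mathcal D)$. One such rule fills in the labels outside $S$ uniformly at random and runs the specialist for $V_t$. Given $(t,\eta,q)$, the completed labels are independent with distribution $q\eta+(1-q)\mathbf 1/K\in\mathcal F$. The excess loss of any prediction under this distribution is $q$ times its excess loss under $\eta$. So the first term is at most $200\,\mathbb E\mathcal R_t^*$. With Lemma 2, we obtain
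$$\mathbb E\,\mathcal E_t(h,\eta)\lesssim\Lambda\,\mathbb E\,\mathcal R_t^*.\tag{8}$$

Now let $\Pi$ be any finitely supported prior. Apply (8) to the prior $\Pi'(m,\eta)\propto\Pi(m,\eta)/\mathcal R_m^*$. The resulting learner satisfies
$$\mathbb E_\Pi\frac{\mathcal E_t(h,\eta)}{\mathcal R_t^*}=\frac{\mathbb E_{\Pi'}\mathcal E_t(h,\eta)}{\mathbb E_{\Pi'}\mathcal R_t^*}\lesssim\Lambda.$$
Randomized learners form a compact polytope, and each $\mathcal E_m(\cdot,\eta)$ is affine on it. By the minimax theorem, any finitely many of the constraints $\mathcal E_m(h,\eta)\lesssim\Lambda\mathcal R_m^*$ can be met together, with the same constant. By compactness, all of them can. ∎

### A.5 Proof of Theorem 2

We use the following consequence of the Poincaré inequality for the exponential distribution [20]. If $\xi\in\mathbb R^D$ has independent standard exponential coordinates and $F$ is $1$-Lipschitz for the Euclidean norm, then
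$$\operatorname{Var}F(\xi)\le4.\tag{9}$$

**The instance.** Let $D=M-1$, $p=10/\ln D$ and $\ell=\ln(1/p)$. For large $M$, we have $\ell\ge4$. Let $\xi_1,\xi_2,\ldots$ be independent copies of $\xi$. Fix a realization for which the finitely many almost sure limits used below hold.

Put $n=N_0$ and $\sigma=(np)^{-1/2}$. For each $i\le n$, create a training node $i$ and a test node $i'$, both with aggregated features $\sigma\xi_i/c$. Let
$$V_m=\{i':\xi_{im}\ge\ell\}\quad(1\le m\le D),$$
and let $V_M$ contain all test nodes. For large $n$, we have $np/2\le N_m\le2np$ for $1\le m\le D$. Write $f=\eta_1-\frac12$. Predicting the worse class at a node costs $2|f|$.

**The specialists are accurate.** On $V_m$, predict the majority label of its training copies. Comparing $f$ with the empirical label frequency gives
$$\mathcal R_m^*\le2\sup_{\eta\in\mathcal F}\mathbb E_{Q_m}|f-\mathbb E_{Q_m}f|+N_m^{-1/2}.$$
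As a function of $\xi_i$, the function $f/\sigma$ extends to a $1$-Lipschitz function on $\mathbb R^D$.

By memorylessness, the empirical law of $(\xi_i)_{i'\in V_m}$ converges to a translate of the law of $\xi$. The convergence holds in the $1$-Wasserstein distance. Once that distance is at most $1/2$, inequality (9) bounds the supremum by $3\sigma$. Hence, for large $n$,
$$\mathcal R_m^*\le8\sigma\qquad\text{for all }m.\tag{10}$$

**A hidden coordinate.** Let $u(s)=\min\{s,\ell\}$. At a standard exponential variable, $u$ has mean $1-p$ and variance at most $1$. Define
$$f_0\equiv\sigma(1-p-\ell/2),\qquad f_m(i)=f_m(i')=\sigma\big(u(\xi_{im})-\ell/2\big)\quad(1\le m\le D).$$
For large $n$, these functions define members of $\mathcal F$. We have $f_0\le-\sigma\ell/4$ everywhere, and $f_m=\sigma\ell/2$ on $V_m$.

Let $P_m$ be the law of the training labels under $f_m$. For $1\le m,m'\le D$,
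$$\mathbb E_{P_0}\Big[\frac{dP_m}{dP_0}\frac{dP_{m'}}{dP_0}\Big]=\prod_{i\le n}\Big(1+\frac{(f_m(i)-f_0)(f_{m'}(i)-f_0)}{1/4-f_0^2}\Big).$$
Use $1+s\le e^s$, the identity $n\sigma^2=1/p$, and the law of large numbers. As $n\to\infty$, the limit superior of this product is at most $1$ if $m\ne m'$. It is at most $e^{4/p}=D^{2/5}$ if $m=m'$.

For $T\subseteq\{1,\dots,D\}$ with $|T|\ge pD/2$, let $P_T$ be the average of $P_m$ over $m\in T$. Then, for large $D$,
$$\limsup_{n\to\infty}\chi^2(P_T\|P_0)\le D^{2/5}/|T|<1.$$
There are finitely many such $T$. So for large $n$, all these mixtures are within total variation distance $1/2$ of $P_0$.

**Every learner fails on some subgroup.** Let $T_i=\{m\le D:\xi_{im}\ge\ell\}$, and call $i$ *typical* if $|T_i|\ge pD/2$. Since $pD\to\infty$, at least $n/2$ indices are typical when $D$ and then $n$ are large.

Fix a learner $h$, and put
$$R=\max_m\mathcal R_m(h),\qquad\alpha_i=P_0(\hat y_{i'}=1),\qquad\beta_{im}=P_m(\hat y_{i'}=2).$$
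For typical $i$, the total variation bound gives
$$\alpha_i+\frac1{|T_i|}\sum_{m\in T_i}\beta_{im}\ge\frac12.\tag{11}$$
The risk on $V_M$ under $f_0$ gives $\sum_i\alpha_i\le2nR/(\sigma\ell)$. The risk on $V_m$ under $f_m$ gives $\sum_{i:\,m\in T_i}\beta_{im}\le2npR/(\sigma\ell)$. Summing (11) over typical indices,
$$\frac n4\le\frac{2nR}{\sigma\ell}+\frac2{pD}\cdot D\cdot\frac{2npR}{\sigma\ell}=\frac{6nR}{\sigma\ell}.$$
Thus $R\ge\sigma\ell/24$. By (10), $\mathrm{Price}\ge\ell/192$. Since $\ell=\ln\ln(M-1)-\ln10$, this is at least $\frac1{200}\ln\ln M$ for large $M$. ∎

## B Limitations of the Analysis

First, the learner in Theorem 1 comes from the minimax theorem. It knows the metric and the subgroups, and it may be randomized. We do not claim that it is efficient or that GNN training finds it.

Second, the comparison is between worst-case expected excess risks. It does not cover differences in Bayes error across subgroups, and it does not compare learners at each fixed label distribution.

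Third, the lower bound uses a high feature dimension and a very large training set, and the constants in both theorems are far from optimal. The results concern the order of growth, and we report no experiments.

Finally, the factor $\ln L$ in Theorem 1 enters only through the number of steps $J$ in Lemma 4. All other steps are compatible with $\Lambda=O(L)$. We do not know whether this factor, or the dependence on $K$, is necessary.
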